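\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{Diag}
\newcommand{\test}{\mathrm{test}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{An exact convergence criterion for slowly varying relaxation in stochastic preconditioned Douglas--Rachford splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic preconditioned Douglas--Rachford method of Dong, Bredies and Sun relaxes different variables with different parameters, and it is known to converge when these are non-decreasing. We determine how far this assumption can be weakened for prescribed, slowly varying schedules in a compact subinterval of $(0,2)$. For each such schedule, the method converges weakly almost surely for all solvable saddle-point problems in separable Hilbert spaces and all preconditioners if and only if the ratios of the parameters have bounded variation. When the variation is infinite, we construct an infinite-dimensional problem with a unique saddle point, together with preconditioners, for which the iterates and the primal ergodic sequence are almost surely unbounded. The criterion covers schedules that are constant on epochs of non-decreasing lengths $n_j$ with $\sum_j1/n_j<\infty$, and schedules with second differences $\mathcal O(k^{-q})$, $q>3/2$. Both thresholds are sharp. The results include the deterministic method and have counterparts without preconditioning.
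\end{abstract}

\paragraph{Key words.} Douglas--Rachford splitting, saddle-point problems, relaxation parameters, bounded variation, almost sure divergence, counterexample.
\paragraph{MSCodes.} 65K10, 47H05, 49K35, 90C25.

\section{Introduction}
Relaxation is a standard way to speed up the Douglas--Rachford (DR) method \cite{LM,EB}. A single relaxation parameter may move arbitrarily in a compact subinterval of $(0,2)$, both in the deterministic method \cite{EB} and in its random block-coordinate version \cite{CP}. Building on the preconditioned DR method of \cite{BS}, Dong, Bredies and Sun \cite{DBS} introduced a stochastic, relaxed and preconditioned DR method (SRPDR) for the problem
\begin{equation}\label{eq:saddle}
\min_{x\in\mathbb X}\max_{y\in\mathbb Y}\ \mF(x)+\langle \mK x,y\rangle-\mG(y),\qquad \mG(y)=\sum_{i=1}^n\mG_i(y_i).
\end{equation}
Throughout, $\mathbb X$ and $\mathbb Y=\prod_i\mathbb Y_i$ are separable real Hilbert spaces, $\mK$ is linear and bounded, and $\mF,\mG_i$ are proper, convex and lower semi-continuous. A distinctive feature of SRPDR is that it has three relaxation parameters $\rho_k,\rho_{k,x},\rho_{k,y}$, which act on different variables. The analysis in \cite{DBS} requires all three to be non-decreasing. We ask what remains true without this assumption.

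Unequal parameters make the metric of the convergence proof depend on $k$. The usual remedy for a moving metric or step size is to assume that its changes are summable. Conditions of this type appear for ADMM \cite{HYW}, for variable metric Fej\'er sequences \cite{CV}, for DR \cite{LT,ABDT} and for degenerate proximal point methods \cite{LMN}. In these works they are sufficient conditions. For SRPDR the corresponding condition is
\begin{equation}\label{eq:BV}\tag{BV}
\sum_{k=0}^\infty\Big(\Big|\frac{\rho_{k+1}}{\rho_{k+1,x}}-\frac{\rho_{k}}{\rho_{k,x}}\Big|+\Big|\frac{\rho_{k+1,y}}{\rho_{k+1,x}}-\frac{\rho_{k,y}}{\rho_{k,x}}\Big|\Big)<\infty .
\end{equation}
One might expect \eqref{eq:BV} to be superfluous when the parameters converge, or when they are changed so rarely that the iteration has time to settle. We show that for rare changes it is necessary, and that this is so for every individual schedule. For example, let
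\begin{equation}\label{eq:example}
\rho_k=\rho_{k,x}=1.9,\qquad \rho_{k,y}=1.9+\frac{(-1)^j}{100\,j}\quad\text{for } 2^j\le k<2^{j+1},\ j\ge1,
\end{equation}
with $\rho_{0,y}=\rho_{1,y}=1.9$. This schedule converges to the value used in the experiments of \cite{DBS} and changes only $\mathcal O(\log k)$ times in $k$ steps. Nevertheless, there is an infinite-dimensional problem on which its iterates are almost surely unbounded.

Our contributions, all for prescribed schedules in a compact subinterval of $(0,2)$, are the following. First, and mainly, we construct a counterexample for \emph{every} slow schedule (Definition \ref{def:slow}) that violates \eqref{eq:BV}. It has strictly convex $\mF$ and $\mG$ and suitably chosen preconditioners, and ergodic averaging does not repair it. Second, we show that \eqref{eq:BV} is sufficient, even up to a square-summable perturbation. Together, these results give an exact criterion for slow schedules. Third, we find how slow a piecewise constant or a smooth schedule has to be for \eqref{eq:BV} to be necessary. Table \ref{tb} summarizes the outcome.

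The closest exact criterion we know is due to Santamaria \cite{S}. It concerns one scalar relaxation sequence in an extended DR method, where the variation of the sequence plays no role. Parametric resonance under periodic modulation of primal-dual dynamics is studied in \cite{Bae}. Our schedules need not have a period, and their amplitude may vanish, so a single resonant mode is not available. We use instead a bump that travels to infinity and is forced to widen by a convex constraint. Orbits that escape along a curve in Hilbert space go back to the examples of weak but not strong convergence in \cite{GL,Bai}. Our sufficiency proof combines known tools: the Fej\'er arguments of \cite{CP,CV,DBS}, and the absorption of square-summable relative errors, as used for the proximal point method by Han and He \cite{HH}.

\begin{table}[ht]
\centering
\caption{\label{tb}When SRPDR converges for all solvable problems and all preconditioners}
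\begin{tabular}{lll}
\toprule
Schedule in $[\rho_l,\rho_u]^3\subset(0,2)^3$ & Convergence & Reference\\
\midrule
non-decreasing & always & \cite{DBS}\\
slow & if and only if \eqref{eq:BV} & Theorem \ref{thm:iff}\\
non-decreasing epochs, $\sum 1/n_j<\infty$ & if and only if \eqref{eq:BV} & Theorem \ref{thm:epochs}\\
non-decreasing epochs, $\sum 1/n_j=\infty$ & \eqref{eq:BV} is not necessary & Theorem \ref{thm:epochs}\\
second differences $\mathcal O(k^{-q})$, $q>3/2$ & if and only if \eqref{eq:BV} & Theorem \ref{thm:smooth}\\
second differences $\mathcal O(k^{-3/2})$ & \eqref{eq:BV} is not necessary & Theorem \ref{thm:smooth}\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:frame} recalls the method, states two basic estimates and defines slow schedules. Section \ref{sec:conv} proves convergence, and section \ref{sec:div} contains the counterexample. Section \ref{sec:classes} treats concrete classes of schedules, and section \ref{sec:concl} says what is left open. The two basic estimates are proved in the Appendix.

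\section{Preconditioned DR framework with general relaxation}\label{sec:frame}
The substitution $x=\sqrt\sigma x'$, $y=\sqrt\tau y'$ reduces the method of \cite{DBS} with step sizes $\sigma,\tau>0$ to the method with unit step sizes and operator $\sqrt{\sigma\tau}\mK$. We therefore take $\sigma=\tau=1$. The preconditioners are bounded self-adjoint operators $N_1\succeq I$ on $\mathbb X$ and $N_2=\diag[N_{2,1},\dots,N_{2,n}]\succeq I$ on $\mathbb Y$. On $\mathbb X\times\mathbb Y$, put
\[
A=\begin{pmatrix}0&\mK^*\\-\mK&0\end{pmatrix},\qquad B=\partial\mF\times\partial\mG,\qquad E=\diag[N_1-I,N_2-I].
\]
The saddle points of \eqref{eq:saddle} are the zeros of the maximal monotone operator $A+B$. For $u=(z,\bar z)=(x,y,\bar x,\bar y)$, define
\begin{equation}\label{eq:R}
z_t=(I+E+A)^{-1}(Ez+\bar z),\qquad \hat z=(I+B)^{-1}(2z_t-\bar z),\qquad \mR u=(z-z_t,\ z_t-\hat z).
\end{equation}
One step of the preconditioned DR method is $u\mapsto u-\mR u$. Let $\mJ z=(z,z+Az)$. If $z^*$ is a saddle point, then $\mR\mJ z^*=0$. We use the semi-inner product $\langle u,u'\rangle_{\bM}=\langle \bM u,u'\rangle$ with $\bM=\diag[E,I]$. Since $A$ is skew-adjoint, $\|\mJ z\|_{\bM}\ge\|z\|$.

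\begin{lemma}\label{lem:id}
For every $u$, there is $\zeta\in(A+B)\hat z$ such that
\begin{gather}
\|\zeta\|+\|u-\mJ\hat z\|_{\bM}\le C\|\mR u\|_{\bM},\label{eq:eb}\\
\langle\mR u,u-\mJ z'\rangle_{\bM}=\|\mR u\|_{\bM}^2+\langle\zeta,\hat z-z'\rangle\qquad\text{for all }z'.\label{eq:id}
\end{gather}
The constant $C$ depends only on upper bounds for $\|A\|$ and $\|E\|$.
\end{lemma}

\subsection{The SRPDR method}
Fix $n\ge1$ and probabilities $p_1,\dots,p_n>0$ with sum one. Let $i_0,i_1,\dots$ be independent indices with this law, and let $\mE^k$ be the conditional expectation given $i_0,\dots,i_{k-1}$. The projection $\Xi_k$ keeps the components $x,\bar x,y_{i_k},\bar y_{i_k}$ of $u$ and sets the others to zero. Put $\mathbf P=\mE\,\Xi_k$. For $g=(g^0,g^1,g^2)\in\mathbb R^3$, let $I_g=\diag[g^0I,g^0I,g^1I,g^2I]$.

A \emph{schedule} is a deterministic sequence $\varrho_k=(\rho_k,\rho_{k,x},\rho_{k,y})\in[\rho_l,\rho_u]^3$, where $0<\rho_l<\rho_u<2$. From an arbitrary deterministic starting point $u^0$, the method of \cite{DBS} is
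\begin{equation}\label{srpdr}\tag{SRPDR}
u^{k+1}=u^k-\Xi_kI_{\varrho_k}\mR u^k .
\end{equation}
The case $n=1$ is the deterministic method. We write $z_t^k,\hat z^k,\zeta^k$ for the quantities associated with $u^k$, and $r_k=\|\mR u^k\|_{\bM}$. The primal part of $\hat z^k$ is the transitional variable $x_{\test}^{k+1}$ of \cite{DBS}, and $x_{\test,K}=\frac1K\sum_{k=1}^Kx_{\test}^k$ is the primal ergodic sequence. Each $u^k$ takes only finitely many values.

\begin{definition}
A schedule is \emph{admissible} if the following holds for every problem \eqref{eq:saddle} that has a saddle point, all preconditioners and every $u^0$: almost surely, $u^k$ converges weakly to $\mJ z^\infty$ for some saddle point $z^\infty$.
\end{definition}

We write $\Delta a_k=a_{k+1}-a_k$ and $\one=(1,1,1)$. The ratios of the parameters are encoded by
\[
h_k=\gamma_k\Big(\frac1{\rho_k},\frac1{\rho_{k,x}},\frac1{\rho_{k,y}}\Big),\qquad \gamma_k=\Big(\frac1{\rho_k}+\frac1{\rho_{k,x}}+\frac1{\rho_{k,y}}\Big)^{-1}\in[\rho_l/3,1].
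\]
The correspondence between $h_k$ and the two ratios is bi-Lipschitz. Hence \eqref{eq:BV} is equivalent to $\sum_k|\Delta h_k|<\infty$.

A \emph{weight sequence} of the schedule is a sequence $g_k\in\mathbb R^3$ with
\[
g_k\cdot\one=1,\qquad \sum_k|g_k-h_k|^2<\infty .
\]
The main example is $g_k=h_k$. None of our hypotheses is affected by changing finitely many $g_k$. We thus always assume $|g_k-h_k|\le c_0/4$, where $c_0=\rho_l(2-\rho_u)/9$. For $g\in\mathbb R^3$, put
\[
\langle u,u'\rangle_g=\langle\bM\mathbf P^{-1}I_gu,u'\rangle .
\]
This form is linear in $g$ and is bounded by $|g|\,\|u\|_{\bM}\|u'\|_{\bM}/\min_ip_i$.

\begin{lemma}\label{lem:step}
Let $\{g_k\}$ be a weight sequence. Its entries are positive, and there are a constant $C$ and a summable sequence $\beta_k\ge0$, independent of the problem and the preconditioners, such that
\begin{equation}\label{eq:equiv}
C^{-1}\|u\|_{\bM}^2\le\|u\|_{g_k}^2\le C\|u\|_{\bM}^2,\qquad \|u\|_{g_{k+1}}^2\le(1+C|\Delta g_k|)\|u\|_{g_k}^2 .
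\end{equation}
Moreover, for every $z$ determined by $i_0,\dots,i_{k-1}$,
\begin{equation}\label{eq:step}
\mE^k\|u^{k+1}-\mJ z\|_{g_k}^2\le(1+\beta_k)\|u^k-\mJ z\|_{g_k}^2-c_0r_k^2-2\gamma_k\langle\zeta^k,\hat z^k-z\rangle .
\end{equation}
\end{lemma}

\subsection{Slow schedules}
The variation of a sequence is obtained by testing its increments against their directions. We call a sequence slow if a slowly moving test sequence does the same job.

\begin{definition}\label{def:slow}
Let $\{g_k\}$ be bounded in $\mathbb R^3$ and put $V_k=\sum_{j<k}|\Delta g_j|$. The sequence is \emph{slow} if there are a bounded sequence $s_k\in\mathbb R^3$, a positive non-increasing sequence $\theta_k$ with $\sum_k\theta_k^2<\infty$, and a constant $C$ such that
\begin{equation}\label{eq:slow}
|\Delta s_k|\le\theta_k,\qquad V_l-V_k\le C+\sum_{j=k}^{l-1}s_j\cdot\Delta g_j\qquad\text{for all }k<l .
\end{equation}
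A schedule is slow if $\{h_k\}$ is slow.
\end{definition}

Sequences of bounded variation are slow, with $s_k=0$. Further examples are given in section \ref{sec:classes}. For a slow sequence, summation by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:growth}
V_l-V_k\le C\Big(1+\sum_{j=k}^{l-1}\theta_j\Big)\le C'(1+\sqrt{l-k}),\qquad \theta_kV_k\to0 .
\end{equation}
The last claim follows from $\theta_k\sum_{j<k}\theta_j\le\theta_k\sum_{j<m}\theta_j+\sum_{j\ge m}\theta_j^2$, which holds for every $m$.

\begin{remark}\label{rem:unprec}
If one only allows $N_1=N_2=I$, then $E=0$ and $\rho_k$ does not enter the seminorms. All results below then hold with the first coordinate deleted from $h_k$, $g_k$, $s_k$ and $\one$, with $1/\rho_k$ deleted from $\gamma_k$, and with only the ratio $\rho_{k,y}/\rho_{k,x}$ in \eqref{eq:BV}. In the proofs, one deletes $\alpha^0$ and takes $N_1=N_2=I$ in \eqref{eq:data}. Nothing else changes.
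\end{remark}

\section{Almost sure convergence under bounded variation}\label{sec:conv}
We use two classical facts. The Robbins--Siegmund theorem \cite{RS} concerns nonnegative adapted $a_k,b_k$ with $\mE^ka_{k+1}\le(1+t_k)a_k-b_k$, where $t_k\ge0$ is summable. It states that almost surely $a_k$ converges and $\sum_kb_k<\infty$. Opial's lemma \cite{BC} states that a sequence in a Hilbert space converges weakly to a point of a nonempty set $S$ if its distance to each point of $S$ converges and all its weak sequential cluster points lie in $S$.

\begin{theorem}\label{thm:conv}
A schedule that has a weight sequence with $\sum_k|\Delta g_k|<\infty$ is admissible.
\end{theorem}
\begin{proof}
Let $z^*$ be a saddle point. By monotonicity, $\langle\zeta^k,\hat z^k-z^*\rangle\ge0$. Lemma \ref{lem:step} and the Robbins--Siegmund theorem show that, almost surely, $r_k\to0$ and $\|u^k-\mJ z^*\|_{g_k}$ converges. The weights have a limit $g_\infty$, so \eqref{eq:eb} shows that $\|\mJ(\hat z^k-z^*)\|_{g_\infty}$ converges as well. By taking a countable dense set of saddle points, we obtain one event of probability one on which this holds for all $z^*$. We may also assume that every index is selected infinitely often on this event.

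The map $z\mapsto\|\mJ z\|_{g_\infty}$ is an equivalent Hilbert norm. By \eqref{eq:eb}, $\zeta^k\to0$. The graph of $A+B$ is sequentially weak-strong closed, so all weak sequential cluster points of $\hat z^k$ are saddle points. Opial's lemma gives $\hat z^k\rightharpoonup z^\infty$ for a saddle point $z^\infty$. From \eqref{eq:eb} and \eqref{eq:R}, we get $\bar z^k\rightharpoonup z^\infty+Az^\infty$ and $z_t^k\rightharpoonup z^\infty$.

It remains to treat $z^k$. Fix a vector $f$ in $\mathbb X$ or in one of the $\mathbb Y_i$, and let $t_k=\langle z^k-z^\infty,f\rangle$. When that block is updated, $t_{k+1}=(1-\rho_k)t_k+o(1)$. Otherwise, $t_{k+1}=t_k$. Since $\sup_k|1-\rho_k|<1$, it follows that $t_k\to0$.
\end{proof}

\section{Almost sure divergence under unbounded variation}\label{sec:div}
Throughout this section, $\{g_k\}$ is a slow weight sequence with $V_k\to\infty$. We first build, for a given $\Lambda\ge2$, a problem on which the squared norm of the iterates grows by a factor of order $\Lambda$ in finite time. A direct sum then gives divergence.

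The idea is as follows. The iterates follow a bump that moves to the right on the real line. Its energy is shared almost equally among the three differently relaxed groups of variables. At the place that the bump reaches at time $k$, the shares are tilted slightly in the direction $s_k$. By \eqref{eq:slow}, the changes of the weights then add energy. A convex constraint forces the bump to widen, which lowers its speed in $L^2$. This keeps the total dissipation and the total sampling noise small, however long the schedule takes to accumulate its variation.

\subsection{The travelling bump}
Since $V_k=\mathcal O(\sqrt k)$, there are arbitrarily large $K$ with $V_{2K}\le2V_K$. We let $K\to\infty$ along these integers and always assume that $K$ is large. Up to Proposition \ref{prop:amp}, constants $C,c>0$ may depend on $\Lambda$, the probabilities, the schedule and the data in Definition \ref{def:slow}. They do not depend on $K$ or $k$.

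Let $k_*<K$ be the largest index with $V_{k_*}\le V_K/2$. Then $k_*\to\infty$ and $V_K\le2V_{k_*}+C$, so $\theta_{k_*}V_K\to0$ by \eqref{eq:growth}. Put
\[
\tilde s_k=s_{\max\{k,k_*\}},\qquad\tilde\theta_k=\theta_{\max\{k,k_*\}},\qquad \eta=2\Lambda/V_K .
\]
We have $\eta\to0$, $|\Delta\tilde s_k|\le\tilde\theta_k$ and $\sum_k\tilde\theta_k^2=k_*\theta_{k_*}^2+\sum_{k\ge k_*}\theta_k^2\to0$. Choose $\mu=\mu(K)\to\infty$ so slowly that $\mu^2\sum_k\tilde\theta_k^2\to0$ and $\mu\theta_{k_*}V_K\to0$.

\emph{Widths.} Define the non-decreasing sequence
\[
\ell_0=\frac1{\mu\tilde\theta_0},\qquad \ell_{k+1}=\min\Big\{\ell_k+\ell_k^{-1/2},\ \frac1{\mu\tilde\theta_{k+1}}\Big\}.
\]
As $K\to\infty$,
\begin{equation}\label{eq:small}
\frac{V_{2K}}{\ell_0}\to0,\qquad \sum_{k\ge0}\ell_k^{-3/2}\Delta\ell_k\to0,\qquad \sum_{k\ge0}\ell_k^{-2}\to0 .
\end{equation}
The first limit holds by the choice of $\mu$ and implies $\ell_0\to\infty$. Comparison with an integral bounds the middle sum by $C\ell_0^{-1/2}$. For the last sum, note that for each $k$ either $\ell_{k+1}^{-2}=\mu^2\tilde\theta_{k+1}^2$ or $\ell_{k+1}^{-2}\le\ell_k^{-2}=\ell_k^{-3/2}\Delta\ell_k$.

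\emph{Masses and positions.} For $0\le k\le K$, let
\[
m_k=2+\eta\sum_{j<k}\tilde s_j\cdot\Delta g_j,\qquad \xi_k=\sum_{j<k}\frac{\gamma_j}{m_j}.
\]
For $k\le k_*$, the first sum telescopes and $m_k=2+\mathcal O(\eta)$. For $k\ge k_*$, \eqref{eq:slow} gives $m_k\ge2+\eta(V_k-V_{k_*})-C\eta$. Also $m_k\le2+C\eta V_K$. Consequently,
\begin{equation}\label{eq:mass}
3/2\le m_k\le C,\qquad m_0=2,\qquad m_K\ge\Lambda+1,\qquad c\le\Delta\xi_k\le1 .
\end{equation}

For $0\le i,k\le K$, write $i\sim k$ if $|\xi_i-\xi_k|\le3(\ell_i+\ell_k)$. This relation is symmetric. If $i\sim k$, then $|i-k|\le C\max\{\ell_i,\ell_k\}$. Since $0\le\ell_{j+1}^{3/2}-\ell_j^{3/2}\le3$, it follows that $|\ell_i^{3/2}-\ell_k^{3/2}|\le C\max\{\ell_i,\ell_k\}$. Using also $\tilde\theta_j\le1/(\mu\ell_j)$, we obtain
\begin{equation}\label{eq:near}
i\sim k\quad\Longrightarrow\quad \Big|\frac{\ell_i}{\ell_k}-1\Big|\le C\ell_k^{-1/2},\qquad |i-k|\le C\ell_k,\qquad \sum_{j=\min\{i,k\}}^{\max\{i,k\}}\tilde\theta_j\le\frac C\mu .
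\end{equation}

\emph{Bumps.} Let $\mathbb H=L^2(\mathbb R)$. Fix a smooth even function $\varphi\ge0$ that is supported in $[-1,1]$, is non-increasing on $[0,\infty)$ and has $\|\varphi\|=1$. Write $f_{\xi,\ell}(t)=\ell^{-1/2}f((t-\xi)/\ell)$. For $0\le k\le K$, put
\[
w_k=\varphi_{\xi_k,\ell_k},\qquad \Omega_k=[\xi_k-2\ell_k,\xi_k+2\ell_k],\qquad W=\operatorname{conv}\{0,w_0,\dots,w_K\}.
\]
For $k<K$, the interval $\Omega_k$ contains the supports of $w_k$ and $w_{k+1}$. The motion is generated by
\[
(Lw)(t)=\tfrac12\big(w(t-1)-w(t+1)\big).
\]
We have $L^*=-L$ and $\|L\|\le1$. For smooth compactly supported $w$, also $\|Lw\|\le\|w'\|$ and $\|Lw+w'\|\le\|w''\|$.

\begin{lemma}\label{lem:bump}
For all $w\in W$ and $0\le k<K$, the following hold.
\begin{itemize}
\item[\emph{(i)}] $\|w\|\le1$, $\|Lw\|\le C/\ell_0$ and $\|Lw\|_{L^2(\Omega_k)}\le C/\ell_k$.
\item[\emph{(ii)}] $\|\Delta w_k\|\le C/\ell_k$ and $\|L\Delta w_k\|\le C/\ell_k^2$.
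\item[\emph{(iii)}] $\langle m_k\Delta w_k-\gamma_kLw_k,\ w-w_k\rangle\ge-C(\ell_k^{-2}+\ell_k^{-3/2}\Delta\ell_k)$.
\item[\emph{(iv)}] $\langle-Lw_K,\ w-w_K\rangle\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
By convexity, it suffices to consider $w=0$ and $w=w_i$. We have $\|Lw_i\|\le C/\ell_i$, and $Lw_i$ vanishes on $\Omega_k$ unless $i\sim k$. With \eqref{eq:near}, this proves (i).

The partial derivatives of order $j\le2$ of the map $(\xi,\ell)\mapsto\varphi_{\xi,\ell}\in\mathbb H$ have norm at most $C\ell^{-j}$. The first ones are $-(\varphi_{\xi,\ell})'$ and $\ell^{-1}\psi_{\xi,\ell}$, where $\psi(t)=-\varphi(t)/2-t\varphi'(t)$. Since $\Delta\xi_k,\Delta\ell_k\in[0,1]$, we get (ii). Taylor's formula and $m_k\Delta\xi_k=\gamma_k$ also give
\begin{equation}\label{eq:taylor}
\Big\|m_k\Delta w_k-\gamma_kLw_k-m_k\frac{\Delta\ell_k}{\ell_k}\psi_{\xi_k,\ell_k}\Big\|\le C\ell_k^{-2}.
\end{equation}

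For any $\ell,\ell'>0$, the function $\Gamma_{\ell,\ell'}(d)=\langle\varphi_{0,\ell},\varphi_{d,\ell'}\rangle$ is even and is non-increasing on $[0,\infty)$. Indeed, this is true for indicators of centered intervals in place of $\varphi_{0,\ell}$ and $\varphi_{0,\ell'}$, and both functions are positive superpositions of such indicators. Differentiating $\Gamma_{\ell,\ell}(d)=\Gamma_{1,1}(d/\ell)$ at $\ell=1$, and using that $\varphi$ and $\psi$ are even, we find
\[
2\langle\psi,\varphi_{d,1}\rangle=-d\,\Gamma_{1,1}'(d)\ge0 .
\]
Hence $\langle\psi_{\xi_k,\ell_k},w_k\rangle=0$ and $\langle\psi_{\xi_k,\ell_k},\varphi_{\xi_i,\ell_k}\rangle\ge0$. If $i\sim k$, then $\|w_i-\varphi_{\xi_i,\ell_k}\|\le C\ell_k^{-1/2}$ by \eqref{eq:near}. Otherwise, $w_i$ and $\psi_{\xi_k,\ell_k}$ have disjoint supports. Thus $\langle\psi_{\xi_k,\ell_k},w-w_k\rangle\ge-C\ell_k^{-1/2}$ on $W$. As $\Delta\ell_k\ge0$, (iii) follows from \eqref{eq:taylor}.

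Finally, $\langle Lw_K,w_K\rangle=0$. With $d=\xi_K-\xi_i\ge0$, we have
\[
-2\langle Lw_K,w_i\rangle=\Gamma_{\ell_i,\ell_K}(d-1)-\Gamma_{\ell_i,\ell_K}(d+1)\ge0,
\]
which proves (iv).
\end{proof}

We next define the medium through which the bump travels. Let $Q_0=(-\infty,\xi_1)$, $Q_i=[\xi_i,\xi_{i+1})$ for $0<i<K$, and $Q_K=[\xi_K,\infty)$. Define $\alpha=(\alpha^0,\alpha^1,\alpha^2):\mathbb R\to\mathbb R^3$ and $H_k:\mathbb R\to\mathbb R$ by
\[
\alpha=m_i\one+\eta\big(\tilde s_i-(g_i\cdot\tilde s_i)\one\big)\quad\text{on }Q_i,\qquad\qquad H_k=g_k\cdot\alpha\quad(k\ge0).
\]

\begin{lemma}\label{lem:medium}
The entries of $\alpha$ lie in $[1,C]$, and their pairwise ratios lie in $[1/2,2]$. Moreover,
\begin{itemize}
\item[\emph{(i)}] $H_k\ge1$ and $\|H_{k+1}-H_k\|_\infty\le C\eta|\Delta g_k|$ for all $k\ge0$;
\item[\emph{(ii)}] $|\alpha-m_k\one|\le C\eta$ on $\Omega_k$ for $0\le k\le K$;
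\item[\emph{(iii)}] $\sum_{k<K}\|(H_k-m_k)\Delta w_k\|\le C/\mu$.
\end{itemize}
\end{lemma}
\begin{proof}
The bounds on $\alpha$ follow from \eqref{eq:mass} and $\eta\to0$. Each $H_k$ is a convex combination of the entries of $\alpha$. Since $\Delta g_k\cdot\one=0$, we have $H_{k+1}-H_k=\eta\,\tilde s_i\cdot\Delta g_k$ on $Q_i$. This proves (i).

Suppose that $Q_i$ meets $\Omega_k$. Then $|\xi_i-\xi_k|\le2\ell_k+1$, so $j\sim k$ for all $j$ between $i$ and $k$. Summation by parts and \eqref{eq:near} give $|m_i-m_k|\le C\eta$, and (ii) follows. On $Q_i$, we have
\[
|H_k-m_k|=\big|m_i-m_k+\eta\,\tilde s_i\cdot(g_k-g_i)\big|
=\eta\Big|\sum_{j=\min\{i,k\}}^{\max\{i,k\}-1}(\tilde s_i-\tilde s_j)\cdot\Delta g_j\Big|
\le\frac{C\eta}\mu\sum_{j\sim k,\ j<K}|\Delta g_j| .
\]
By \eqref{eq:near}, $\sum_{k\sim j}\ell_k^{-1}\le C$ for every $j$. Lemma \ref{lem:bump}(ii) and an exchange of the two sums bound the left side of (iii) by $C\eta V_K/\mu=2C\Lambda/\mu$.
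\end{proof}

Set $w_k=w_K$ for $k>K$. Lemma \ref{lem:bump}(iii), (iv), Lemma \ref{lem:medium}(iii) and \eqref{eq:small} yield numbers $\delta_k\ge0$ with
\begin{equation}\label{eq:VI}
\langle H_k\Delta w_k-\gamma_kLw_k,\ w-w_k\rangle\ge-\delta_k\quad(w\in W,\ k\ge0),\qquad \sum_{k\ge0}\delta_k\to0\quad(K\to\infty).
\end{equation}

\subsection{The saddle-point problem}
We now embed the symmetric game $\min_{w\in W}\max_{v\in W}\langle Lw,v\rangle$ into \eqref{eq:saddle}, in such a way that the metric of the method becomes multiplication by $H_k$. Take $\mathbb X=\mathbb Y_1=\mathbb H\times\mathbb H$ and $\mathbb Y_i=\{0\}$ for $i\ge2$. With the functions $a=\sqrt{\alpha^1}$ and $b=\sqrt{p_1\alpha^2}$, where the superscripts are indices, put
\begin{equation}\label{eq:data}
\mK(x_1,x_2)=\Big(\frac bax_1,\ \frac abx_2+\frac1bL\frac{x_1}a\Big),\qquad N_1=\Big(1+\frac{\alpha^0}{\alpha^1}\Big)I,\qquad N_2=\Big(1+\frac{\alpha^0}{\alpha^2}\Big)I .
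\end{equation}
Then $\|\mK\|\le3/\sqrt{p_1}$ and $I\preceq N_1,N_2\preceq3I$. Let $\mF$ and $\mG$ be the indicator functions of the polytopes $aW\times\{0\}$ and $\{0\}\times bW$. Thus $B$ is the normal cone operator of
\[
D=\iota(W\times W),\qquad\text{where}\quad\iota(w,v)=\big((aw,0),(0,bv)\big).
\]
A direct computation gives $\mJ\iota=\Phi+\Psi$, where, in the order $(x,y,\bar x,\bar y)$,
\begin{align*}
\Phi(w,v)&=\big((aw,0),\ (0,bv),\ (aw,av),\ (-bw,bv)\big),\\
\Psi(w,v)&=\big(0,\ 0,\ (-a^{-1}Lv,0),\ (0,-b^{-1}Lw)\big).
\end{align*}
The choice \eqref{eq:data} is made so that, for every $g\in\mathbb R^3$,
\begin{align}
\langle\Phi(w,v),\Phi(\tilde w,\tilde v)\rangle_g&=\int_{\mathbb R}(g\cdot\alpha)(w\tilde w+v\tilde v)\,dt,\label{eq:metric}\\
\langle A\iota(w,v),\iota(\tilde w,\tilde v)\rangle&=-\langle Lv,\tilde w\rangle-\langle Lw,\tilde v\rangle.\label{eq:skew}
\end{align}

Let $z_k=\iota(w_k,w_k)$ be the reference path, and start \ref{srpdr} at $u^0=\mJ z_0$. Each $\hat z^k$ lies in $D$, say $\hat z^k=\iota(\hat w^k,\hat v^k)$. For $z=\iota(w,v)\in D$, the normal cone inequality and the skew-adjointness of $A$ give $\langle\zeta^k,\hat z^k-z\rangle\ge\langle Az,\hat z^k-z\rangle$. By \eqref{eq:step} and \eqref{eq:skew}, we get
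\begin{equation}\label{eq:stepD}
\mE^k\|u^{k+1}-\mJ z\|_{g_k}^2\le(1+\beta_k)\|u^k-\mJ z\|_{g_k}^2-c_0r_k^2+2\gamma_k\big(\langle Lv,\hat w^k-w\rangle+\langle Lw,\hat v^k-v\rangle\big).
\end{equation}
We first show that the residual is small at every single step.

\begin{lemma}\label{lem:res}
For all $k\ge0$, we have $\mE r_k^2\le C\ell_0^{-2}$.
\end{lemma}
\begin{proof}
Let $d_k=\min_{z\in D}\|u^k-\mJ z\|_{g_k}$, attained at $z=\iota(w,v)$. Since $\hat z^k\in D$, \eqref{eq:eb} gives $d_k\le Cr_k$. By the triangle inequality,
\[
\|\hat w^k-w\|+\|\hat v^k-v\|\le C\|\mJ(\hat z^k-z)\|_{\bM}\le Cr_k .
\]
By Lemma \ref{lem:bump}(i), the last term of \eqref{eq:stepD} is at most $Cr_k/\ell_0$. Young's inequality yields
\begin{equation}\label{eq:dist}
0\le\mE^k\|u^{k+1}-\mJ z\|_{g_k}^2\le(1+\beta_k)d_k^2-\frac{c_0}2r_k^2+C\ell_0^{-2}\le e^{\beta_k-c}d_k^2+C\ell_0^{-2}.
\end{equation}
With \eqref{eq:equiv}, we get $\mE d_{k+1}^2\le e^{C|\Delta g_k|+\beta_k-c}\,\mE d_k^2+C\ell_0^{-2}$. As $d_0=0$, \eqref{eq:growth} implies
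\[
\mE d_k^2\le C\ell_0^{-2}\sum_{j\ge0}e^{C(1+\sqrt j)-cj}\le C\ell_0^{-2}.
\]
The first two inequalities in \eqref{eq:dist} now give the claim.
\end{proof}

The next lemma is the central step. The general bound \eqref{eq:equiv} would allow errors to grow by the factor $e^{CV_K}$. On the range of $\Phi$, however, the metric changes only by $\mathcal O(\eta|\Delta g_k|)$, and Lemma \ref{lem:res} keeps the error close to that range.

\begin{lemma}\label{lem:track}
As $K\to\infty$, we have $\max_{k\le2K}\mE\|u^k-\mJ z_k\|_{\bM}^2\to0$.
\end{lemma}
\begin{proof}
Put
\[
q_k=u^k-\mJ z_k,\qquad e_k=\mE\|q_k\|_{g_k}^2,\qquad\omega_k=(\hat w^k-w_k,\hat v^k-w_k),\qquad\chi_k=(\Delta w_k,\Delta w_k).
\]
We first move the reference point while keeping the weight $g_k$. By \eqref{eq:eb} and $\|u^{k+1}-u^k\|_{\bM}\le2r_k$,
\[
\|u^{k+1}-\mJ z_k-(\Phi+\Psi)\omega_k\|_{\bM}\le Cr_k .
\]
Moreover, $\mJ z_{k+1}-\mJ z_k=(\Phi+\Psi)\chi_k$ has norm at most $C/\ell_k$. Expanding the square and using Young's inequality, we obtain
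\[
\|q_{k+1}\|_{g_k}^2\le\|u^{k+1}-\mJ z_k\|_{g_k}^2-2\langle(\Phi+\Psi)\omega_k,(\Phi+\Psi)\chi_k\rangle_{g_k}+c_0r_k^2+C\ell_k^{-2}.
\]
For $k\ge K$, we have $\chi_k=0$. For $k<K$, Lemma \ref{lem:bump} gives $\|\omega_k\|\le C$ and $\|\Psi\chi_k\|\le C\ell_k^{-2}$. The term $\langle\Psi\omega_k,\Phi\chi_k\rangle_{g_k}$ is an integral over $\Omega_k$, where both factors have norm at most $C/\ell_k$. In both cases, \eqref{eq:metric} therefore gives
\[
\langle(\Phi+\Psi)\omega_k,(\Phi+\Psi)\chi_k\rangle_{g_k}=\langle H_k\Delta w_k,\ \hat w^k+\hat v^k-2w_k\rangle+\mathcal O(\ell_k^{-2}).
\]
Now apply \eqref{eq:stepD} with $z=z_k$, and \eqref{eq:VI} with $w=\hat w^k$ and with $w=\hat v^k$. The result is
\begin{equation}\label{eq:track1}
\mE\|q_{k+1}\|_{g_k}^2\le(1+\beta_k)e_k+4\delta_k+C\ell_k^{-2}.
\end{equation}

Next, we change the weight. Write $q_{k+1}=\Phi\omega_{k+1}+f$. By \eqref{eq:eb} and Lemma \ref{lem:bump}(i), $\|f\|_{\bM}\le C(r_{k+1}+\ell_0^{-1})$. Hence $\mE(\|f\|_{\bM}+\|f\|_{\bM}^2)\le C/\ell_0$ by Lemma \ref{lem:res}. From \eqref{eq:metric}, Lemma \ref{lem:medium}(i) and $\|\omega_{k+1}\|\le C$, we get
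\[
\|q_{k+1}\|_{g_{k+1}}^2-\|q_{k+1}\|_{g_k}^2=\langle q_{k+1},q_{k+1}\rangle_{\Delta g_k}\le C|\Delta g_k|\big(\eta\|\omega_{k+1}\|^2+\|f\|_{\bM}+\|f\|_{\bM}^2\big).
\]
Since $H_k\ge1$, we have $\|\omega_{k+1}\|^2\le\|\Phi\omega_{k+1}\|_{g_k}^2\le2\|q_{k+1}\|_{g_k}^2+C\|f\|_{\bM}^2$. Together with \eqref{eq:track1}, this gives
\[
e_{k+1}\le(1+C\eta|\Delta g_k|)\big((1+\beta_k)e_k+4\delta_k+C\ell_k^{-2}\big)+C|\Delta g_k|/\ell_0 .
\]
Finally, $e_0=0$, $\sum_k\beta_k<\infty$ and $\eta V_{2K}\le4\Lambda$. Therefore
\[
\max_{k\le2K}e_k\le C\Big(\sum_k\delta_k+\sum_k\ell_k^{-2}+\frac{V_{2K}}{\ell_0}\Big),
\]
which tends to zero by \eqref{eq:small} and \eqref{eq:VI}.
\end{proof}

\begin{proposition}\label{prop:amp}
Suppose that the schedule has a slow weight sequence of unbounded variation, and let $\Lambda\ge2$. There are a problem \eqref{eq:saddle}, preconditioners, a point $u^0$ and an integer $K$ with the following properties. The functions $\mF,\mG$ are indicators of polytopes containing $0$,
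\[
\|\mK\|\le3/\sqrt{p_1},\qquad I\preceq N_1,N_2\preceq3I,\qquad\|u^0\|\le4,
\]
and, with probability at least $1-1/\Lambda$,
\begin{equation}\label{eq:amp}
\min\big\{\|\bar x^K\|,\ \|x_{\test}^{K+1}\|,\ \|x_{\test,2K}\|\big\}>\sqrt\Lambda/3 .
\end{equation}
\end{proposition}
\begin{proof}
We use the construction above with $K$ large. By Lemma \ref{lem:medium}(ii) and $m_0=2$,
\[
\|\Phi(w_0,w_0)\|^2=3\|aw_0\|^2+3\|bw_0\|^2\le12+o(1).
\]
Also $\Psi(w_0,w_0)\to0$, so $\|u^0\|\le4$. The same lemma and \eqref{eq:mass} give $\|aw_K\|^2\ge\Lambda$.

By Lemmas \ref{lem:res} and \ref{lem:track} and by \eqref{eq:eb}, $x_{\test}^{k+1}-(aw_k,0)\to0$ in mean square, uniformly in $k\le2K$. By Lemma \ref{lem:track}, the difference between the second entry of $\bar x^K$ and $aw_K$ also tends to zero in mean square. All $aw_k$ are nonnegative functions, and $w_k=w_K$ for $k\ge K$. Hence
\[
\Big\|\frac1{2K}\sum_{k<2K}aw_k\Big\|\ge\frac12\|aw_K\|\ge\frac{\sqrt\Lambda}2 .
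\]
Markov's inequality shows that the probability of \eqref{eq:amp} tends to one.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:div}
Suppose that a schedule has a slow weight sequence with $\sum_k|\Delta g_k|=\infty$. Then there are an infinite-dimensional problem \eqref{eq:saddle} with strictly convex $\mF,\mG$ and unique saddle point $0$, preconditioners $I\preceq N_1,N_2\preceq3I$, and a point $u^0$ such that, almost surely,
\[
\sup_k\|\bar x^k\|=\sup_k\|x_{\test}^k\|=\sup_K\|x_{\test,K}\|=\infty .
\]
\end{theorem}
\begin{proof}
For $\nu\ge1$, take the data of Proposition \ref{prop:amp} with $\Lambda=16^\nu$, and multiply the polytopes and the starting point by $2^{-\nu}$. This multiplies all iterates by $2^{-\nu}$. The starting point now has norm at most $4\cdot2^{-\nu}$. The three norms in \eqref{eq:amp} exceed $2^\nu/3$ with probability at least $1-16^{-\nu}$.

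Add $\frac{\varepsilon_\nu}2\|\cdot\|^2$ to both indicators, and call the results $\mF^{(\nu)}$ and $\mG^{(\nu)}$. The resolvent of $B$ at $z$ becomes the projection of $z/(1+\varepsilon_\nu)$, which is continuous in $(z,\varepsilon_\nu)$. Only finitely many steps and index sequences are involved, so the strict inequalities persist for small $\varepsilon_\nu\in(0,1]$.

Form the Hilbert direct sums of the spaces, operators and starting points, keeping all dual variables in the first block. The operators are bounded because the bounds in Proposition \ref{prop:amp} do not depend on $\Lambda$. Put $\mF(x)=\sum_\nu\mF^{(\nu)}(x_\nu)$ and $\mG(y)=\sum_\nu\mG^{(\nu)}(y_\nu)$. These functions are lower semi-continuous, strictly convex and nonnegative, and they vanish at $0$. Thus $0$ is the unique saddle point.

The method acts on each summand separately. Hence, for every $\nu$, all three suprema exceed $2^\nu/3$ with probability at least $1-16^{-\nu}$. Letting $\nu\to\infty$ completes the proof.
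\end{proof}

Weakly convergent sequences are bounded, so Theorems \ref{thm:conv} and \ref{thm:div} combine as follows.

\begin{theorem}\label{thm:iff}
A schedule with a slow weight sequence $\{g_k\}$ is admissible if and only if $\sum_k|\Delta g_k|<\infty$. In particular, a slow schedule is admissible if and only if it satisfies \eqref{eq:BV}.
\end{theorem}

\begin{remark}
Proposition \ref{prop:amp} also holds in a finite dimension that depends on $\Lambda$. Take increasing finite-dimensional subspaces of $\mathbb X$ and $\mathbb Y$, with dense unions, that contain the polytopes and the components of $u^0$. Compress $A$ and $E$ to them. The inverses in \eqref{eq:R} have norm at most one and converge strongly, so the first $2K$ iterates converge and \eqref{eq:amp} persists. For these schedules, there is thus no dimension-free bound on the iterates in terms of the initial distance to a fixed point.
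\end{remark}

\begin{remark}
In Theorem \ref{thm:div}, $\mF$ and $\mG$ cannot both be strongly convex. In that case $\|\hat z^k-z^*\|\le C\|\zeta^k\|$, and \eqref{eq:eb} gives $\|u^k-\mJ z^*\|_{\bM}\le Cr_k$. Lemma \ref{lem:step} and \eqref{eq:growth} then yield $\mE\|u^k-\mJ z^*\|_{\bM}^2\le Ce^{C\sqrt k-ck}$ for every schedule with a slow weight sequence.
\end{remark}

\section{SRPDR with piecewise constant, smooth and oscillating schedules}\label{sec:classes}
In the examples of this section, $\rho_k=\rho_{k,x}=\rho$ for a fixed $\rho\in(\rho_l,\rho_u)$, and $\varepsilon>0$ is so small that $\rho_{k,y}$ stays in $[\rho_l,\rho_u]$.

\begin{theorem}\label{thm:epochs}
Let $0=k_0<k_1<\cdots$ be integers with non-decreasing differences $n_j=k_{j+1}-k_j$. Consider the schedules whose two ratios are constant on each epoch $k_j\le k<k_{j+1}$.
\begin{itemize}
\item[\emph{(i)}] If $\sum_j1/n_j<\infty$, such a schedule is admissible if and only if it satisfies \eqref{eq:BV}.
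\item[\emph{(ii)}] If $\sum_j1/n_j=\infty$, some such schedule is admissible and violates \eqref{eq:BV}.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), note that $\Delta h_k=0$ unless $k=k_j-1$ for some $j\ge1$. At these indices, choose a unit vector $s_k$ with $s_k\cdot\Delta h_k=|\Delta h_k|$. Interpolate linearly between them, and keep $s_k$ constant before the first one. Then \eqref{eq:slow} holds with $C=0$ and $\theta_k=2/n_j$ for $k_j-1\le k<k_{j+1}-1$. Since $\sum_k\theta_k^2\le4\sum_j1/n_j$, the schedule is slow and Theorem \ref{thm:iff} applies.

For (ii), let $T_j=1+\sum_{i\le j}1/n_i$, and take $\rho_{k,y}=\rho+(-1)^j\varepsilon/(n_jT_j)$ on the $j$th epoch. By the Abel--Dini theorem,
\[
\sum_j\frac1{n_jT_j}=\infty,\qquad\sum_j\frac1{n_jT_j^2}<\infty .
\]
The first relation shows that \eqref{eq:BV} fails. The second says that $\sum_k(\rho_{k,y}-\rho)^2<\infty$. Hence the schedule has a constant weight sequence, and Theorem \ref{thm:conv} applies.
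\end{proof}

In particular, the schedule \eqref{eq:example} is slow and violates \eqref{eq:BV}. Theorem \ref{thm:div} applies to it, even with $N_1=N_2=I$ by Remark \ref{rem:unprec}.

\begin{theorem}\label{thm:smooth}
Suppose that $|\varrho_{k+2}-2\varrho_{k+1}+\varrho_k|=\mathcal O(k^{-q})$ for some $q>3/2$. Then the schedule is admissible if and only if it satisfies \eqref{eq:BV}. This equivalence is false for $q=3/2$.
\end{theorem}
\begin{proof}
We may assume $q\le2$. Comparing $\varrho_{k+m}-\varrho_k$ with $m\Delta\varrho_k$ gives $|\Delta\varrho_k|\le C/m+Cmk^{-q}$ for every $m\ge1$. Hence $|\Delta\varrho_k|=\mathcal O(k^{-q/2})$. As $h_k$ is a smooth function of $\varrho_k$, it follows that $|\Delta h_{k+1}-\Delta h_k|=\mathcal O(k^{-q})$.

Choose $\delta>0$ with $q(2+\delta)>3+2\delta$. Take epochs of lengths $n_j=\lceil(j+2)^{1+\delta}\rceil$, so that $k_j$ is of order $j^{2+\delta}$, and put $d_j=\Delta h_{k_j}$. Then
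\[
\sum_{j\ge1}\ \sum_{k_j\le k<k_{j+1}}|\Delta h_k-d_j|\le C\sum_{j\ge1}n_j^2k_j^{-q}<\infty .
\]
When checking \eqref{eq:slow}, we may therefore replace $\Delta h_k$ by $d_j$ on the $j$th epoch. Also, $n_j|d_j|$ is bounded because $h_k$ is bounded. Choose unit vectors $v_j$ with $v_j\cdot d_j=|d_j|$, and put
\[
s_{k_j+i}=\frac{8\min\{i,n_j-i\}}{n_j}\,v_j,\qquad\theta_{k_j+i}=\frac8{n_j}\qquad(0\le i<n_j).
\]
Then $s_k$ is bounded, $|\Delta s_k|\le\theta_k$ and $\sum_k\theta_k^2<\infty$. All terms $s_{k_j+i}\cdot d_j$ are nonnegative, and their sum over the epoch is $8\lfloor n_j^2/4\rfloor|d_j|/n_j\ge n_j|d_j|$. An interval of indices contains at most two incomplete epochs, and these contribute a bounded amount of variation. Thus \eqref{eq:slow} holds, and Theorem \ref{thm:iff} applies.

For $q=3/2$, take
\[
\rho_{k,y}=\rho+\frac{\varepsilon\cos\sqrt k}{\sqrt{k+2}\,\log(k+2)} .
\]
The second differences are $\mathcal O(k^{-3/2})$. Since $\sum_k(\rho_{k,y}-\rho)^2<\infty$, the schedule is admissible by Theorem \ref{thm:conv}. Its variation between $k=\lfloor\pi^2j^2\rfloor$ and $k=\lfloor\pi^2(j+1)^2\rfloor$ is at least $c/(j\log j)$ for large $j$, so \eqref{eq:BV} fails.
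\end{proof}

\begin{theorem}\label{thm:chirp}
Let $\kappa\ge0$ and $0<\lambda<1/2$. The schedule with $\rho_k=\rho_{k,x}=\rho$ and $\rho_{k,y}=\rho+\varepsilon(k+1)^{-\kappa}\cos(k^\lambda)$ is admissible if and only if $\kappa>\lambda$.
\end{theorem}
\begin{proof}
Only $\rho_{k,y}$ varies, so $h_k$ moves on a line. More precisely, $\Delta h_k=t_k(\rho_{k+1,y}-\rho_{k,y})v$ with a fixed unit vector $v$ and $c\le t_k\le C$. Put $a_k=k^{\lambda-1-\kappa}$ for $k\ge1$. Since $\lambda<1/2$, Taylor's formula gives
\[
\rho_{k+1,y}-\rho_{k,y}=-\varepsilon\lambda a_k\sin(k^\lambda)
\]
up to an absolutely summable error. Take $s_k=-S\sin(k^\lambda)v$ with a constant $S>0$. Then $|\Delta s_k|=\mathcal O(k^{\lambda-1})$, and this bound is square-summable. Up to summable errors,
\[
|\Delta h_k|\le Ca_k,\qquad s_k\cdot\Delta h_k\ge cSa_k\big(1-\cos(2k^\lambda)\big).
\]
The series $\sum_ka_k\cos(2k^\lambda)$ has bounded partial sums. Indeed, they differ by a bounded amount from the corresponding integrals, which the substitution $r=t^\lambda$ turns into $\lambda^{-1}\int r^{-\kappa/\lambda}\cos(2r)\,dr$. Hence \eqref{eq:slow} holds for large $S$. The same two estimates show that $\sum_k|\Delta h_k|<\infty$ if and only if $\sum_ka_k<\infty$, that is, $\kappa>\lambda$. Theorem \ref{thm:iff} completes the proof.
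\end{proof}

\section{Conclusion}\label{sec:concl}
In the almost sure convergence theorem of \cite{DBS}, monotonicity of the relaxation parameters can be replaced by bounded variation of their ratios. Among slow schedules, no further schedule can be added: each of the remaining ones produces almost surely unbounded iterates and primal ergodic means on some problem. For piecewise constant schedules with non-decreasing epoch lengths, and for schedules with polynomially decaying second differences, we located the threshold at which bounded variation ceases to be necessary.

Two questions are not settled here. For schedules without a slow weight sequence, we do not characterize admissibility. Also, the problem in Theorem \ref{thm:div} is infinite-dimensional and depends on the schedule. In finite dimensions we prove arbitrarily large amplification, but not divergence on a single problem.

\section{Appendix}
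\begin{proof}[Proof of Lemma \ref{lem:id}]
Write $\mR u=(R_1,R_2)$. By \eqref{eq:R}, we have $z_t=\hat z+R_2$, $z=z_t+R_1$ and $\bar z=(I+A)z_t-ER_1$. Hence
\begin{equation}\label{eq:decomp}
u-\mJ\hat z=\big(R_1+R_2,\ (I+A)R_2-ER_1\big).
\end{equation}
Put $\zeta=A\hat z+2z_t-\bar z-\hat z$, which lies in $(A+B)\hat z$ by the definition of $\hat z$. The relations above give
\[
\zeta=ER_1+(I-A)R_2=\mJ^*\bM\mR u .
\]
Since $\|ER_1\|^2\le\|E\|\langle ER_1,R_1\rangle$, the last two displays prove \eqref{eq:eb}. As $E$ is self-adjoint and $A$ is skew-adjoint, \eqref{eq:decomp} also gives
\[
\langle\mR u,u-\mJ\hat z\rangle_{\bM}=\langle ER_1,R_1+R_2\rangle+\|R_2\|^2-\langle R_2,ER_1\rangle=\|\mR u\|_{\bM}^2 .
\]
Adding $\langle\mR u,\mJ(\hat z-z')\rangle_{\bM}=\langle\zeta,\hat z-z'\rangle$ proves \eqref{eq:id}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
The entries of $h_k$ are at least $\rho_l/6$, and $\epsilon_k:=|g_k-h_k|\le c_0/4\le\rho_l/18$. Thus the entries of $g_k$ lie in $[\rho_l/9,1]$, which gives \eqref{eq:equiv}.

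The operators $\bM$, $\mathbf P$, $\Xi_k$ and $I_g$ commute, because $N_2$ is block diagonal. Moreover, $\mE^k\Xi_k=\mE^k\Xi_k^2=\mathbf P$. With $q=u^k-\mJ z$, we therefore have
\[
\mE^k\|u^{k+1}-\mJ z\|_{g_k}^2=\|q\|_{g_k}^2-2\langle I_{g_k}I_{\varrho_k}\mR u^k,q\rangle_{\bM}+\langle I_{g_k}I_{\varrho_k}^2\mR u^k,\mR u^k\rangle_{\bM}.
\]
Insert $I_{g_k}I_{\varrho_k}=\gamma_kI+I_{g_k-h_k}I_{\varrho_k}$ and use \eqref{eq:id}. The right side is then at most
\[
\|q\|_{g_k}^2-\gamma_k(2-\rho_u)r_k^2-2\gamma_k\langle\zeta^k,\hat z^k-z\rangle+4\epsilon_kr_k\|q\|_{\bM}+4\epsilon_kr_k^2 .
\]
Here $\gamma_k(2-\rho_u)\ge3c_0$, $4\epsilon_k\le c_0$ and $4\epsilon_kr_k\|q\|_{\bM}\le c_0r_k^2+4\epsilon_k^2\|q\|_{\bM}^2/c_0$. This proves \eqref{eq:step} with $\beta_k=36\epsilon_k^2/(c_0\rho_l)$.
\end{proof}

\end{document}
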